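\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[left=2.3cm,right=2.3cm,top=2.8cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\ii}{{\rm i}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ee}{{\mathbf e}}
\newcommand{\av}[1]{\langle #1\rangle_t}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1.}}\ }

\begin{document}
\title[Speed of convergence from an arbitrary initial workload]{Speed of convergence to the quasi-stationary distribution for light-tailed L\'evy queues with an arbitrary initial workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the workload of a L\'evy-driven queue conditioned on a long busy period. The input may jump in both directions. We assume that it is spread out and that its Laplace exponent has an interior minimum at some $\theta>0$. For an initial law $\nu$, put $M(r)=\int_{(0,r]}xe^{\theta x}\nu(dx)$. We prove that the distance to the Yaglom limit is $O(1/t)$ if and only if $M(2r)=O(M(r))$. The error multiplied by $t$ converges if and only if $M$ is regularly varying. Its limit is then $(3-\rho)/2$ times a fixed non-zero signed measure, where $\rho$ is the index of $M$. Both criteria come from a second-order formula in total variation that holds on the whole domain of attraction. We also find the exact speed for the joint law of the initial and current workload, whenever that law converges.
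\end{abstract}
\maketitle

\section{Introduction}
Let a L\'evy process $X$ with negative mean feed a buffer whose initial content $Q(0)$ has law $\nu$ and is independent of $X$. The workload and the busy period are
\[
Q(t):=Q(0)+X(t)-\min\Big\{0,\inf_{s\le t}(Q(0)+X(s))\Big\},\qquad T:=\inf\{t\ge0:Q(t)=0\}.
\]
We are interested in the behaviour, as $t\to\infty$, of
\[
\mu_t(dy):=\PP_\nu(Q(t)\in dy\mid T>t),\qquad \Lambda_t(dx,dy):=\PP_\nu(Q(0)\in dx,\,Q(t)\in dy\mid T>t).
\]
The limit $\mu$ of $\mu_t$ for a deterministic initial workload is the \emph{Yaglom limit}. It is a \emph{quasi-stationary (QS) distribution}.

This limit was found by Iglehart \cite{Ig} for random walks, by Mart\'inez and San Mart\'in \cite{MS} for Brownian motion with drift, and by Kyprianou and Palmowski \cite{KP} for light-tailed L\'evy processes. Mandjes, Palmowski and Rolski \cite{MPR} found the limit of $\Lambda_t$ for a queue started from its stationary law $\pi$. The dependence of the limit on $\nu$ is studied in \cite{MPS} for Brownian motion and in \cite{Po} for the $M/M/1$ queue length.

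The speed $1/t$ was observed by Polak and Rolski \cite{PR} in explicitly solvable models. Our starting point is the theorem of Palmowski and Vlasiou \cite{PV}. It gives the $1/t$ term of the Laplace transform of $\Lambda_t$ when $\nu=\pi$, the input is spectrally one-sided, and the inverse of its Laplace exponent is analytic in a sector. For Brownian motion with drift $-\theta$, O\c{c}afrain \cite{Oc} showed that the distance from $\mu_t$ to $\mu$ has order $1/t$ if $\int x^3e^{\theta x}\nu(dx)<\infty$. He left open the speed for initial densities $e^{-\theta x+o(x)}$ \cite[Remark 3.3]{Oc}. For killed random walks, asymptotic expansions are given in \cite{DTW,Ta}, and local limit theorems that are uniform in the starting point in \cite{GX}.

We determine exactly which initial laws give the speed $1/t$. The input may have two-sided jumps. We assume that it is spread out and that its Laplace exponent has an interior minimum at $\theta>0$; see (A1) and (A2) below. The answer depends on
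\begin{equation}\label{M}
M(r):=\int_{(0,r]}xe^{\theta x}\,\nu(dx).
\end{equation}
Theorem \ref{main} shows that, in total variation,
\begin{align*}
\mu_t-\mu=O(1/t)\quad&\Longleftrightarrow\quad M(2r)=O(M(r)),\\
t(\mu_t-\mu)\ \text{converges}\quad&\Longleftrightarrow\quad M\ \text{is regularly varying}.
\end{align*}
In the second case the limit is $\frac{3-\rho}2\eta$, where $\rho$ is the index of $M$ and $\eta\ne0$ does not depend on $\nu$. Both criteria follow from one formula, valid for every $\nu$ attracted to $\mu$, which also produces all the speeds $t^{-a}$ with $0<a<1$. This answers the question of \cite{Oc} up to terms $o(1/t)$. We characterise the laws for which the whole error is $o(1/t)$, but we do not give finer rates for them.

The joint law behaves differently. By Theorem \ref{joint}, $\Lambda_t$ converges at speed $1/t$ if and only if $\int x^3e^{\theta x}\nu(dx)<\infty$, and we find the exact speed in all other cases where it converges. For $\nu=\pi$, the setting of \cite{PV}, we obtain an expansion to every order in total variation.

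There is an analogy with Fisher--KPP fronts. Their shape relaxes at speed $1/t$ along the family of travelling waves \cite{EvS}, and polynomial factors in the initial data alter the position of the front \cite{BBHR}.

The proofs rest on an eigenfunction expansion of the killed semigroup with an exponentially small remainder, which is useful for starting points as large as a small multiple of $t$. Exact expansions of this kind are known for stable processes and for a class of processes with completely monotone jumps \cite{KK,Kw}. We use two classical devices: Stone's splitting of a spread-out law \cite{St}, and the extraction of a root from a Wiener--Hopf factor, as in Borovkov \cite{Bo}. No analytic continuation to a sector is needed.

Section \ref{prel} collects notation and tools. The theorems are in Section \ref{results}, where they are deduced from a proposition proved in Section \ref{step}. Section \ref{examples} contains examples.

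\section{Preliminaries}\label{prel}
We write $\|m\|$ for the total mass of $|m|$, $m(f)$ for $\int f\,dm$, and a tilde for a Laplace transform. Unless stated otherwise, error terms for measures refer to $\|\cdot\|$. The constants $c,C>0$ may change from line to line. An atom of $\nu$ at $0$ disappears under the conditioning, so we take $\nu$ to be a law on $(0,\infty)$.

\head{Assumptions}
Let $\psi(\lambda):=\log\EE e^{\lambda X(1)}$. Throughout the paper we assume:
\begin{enumerate}[label=(A\arabic*)]
\item $\psi$ is finite in a neighbourhood of some $\theta>0$, and $\psi'(\theta)=0$;
\item $X$ is spread out: for some $t>0$ the law of $X(t)$ has a non-zero absolutely continuous component.
\end{enumerate}
Then $\zeta:=\psi(\theta)<0$ and $\sigma^2:=\psi''(\theta)>0$. For one-sided input, (A1) is the interior minimum condition of \cite{PV}. Condition (A2) holds if $X$ has a Gaussian part or a non-zero jump density. This covers the criterion and the examples by which analyticity is verified in \cite{PV}. Without (A2), $\mu_t$ is singular for every deterministic start, so it cannot approach an absolutely continuous law in total variation.

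\head{Change of measure and dual process}
Let $Y$ be the centred L\'evy process with Laplace exponent $\varphi(z):=\psi(\theta+z)-\zeta$. A hat marks objects built from $\hat Y:=-Y$. There is a function $z(w)$, analytic near $0$ and real for real $w$, with
\[
\varphi(z(w))=w^2,\qquad z(w)=\sqrt2\,w/\sigma+O(w^2).
\]
We have $\hat z(w)=-z(-w)$, so $d(w):=z(w)-z(-w)$ is the same for $Y$ and $\hat Y$. Put
\[
I(v):=\max_{0\le s\le\theta}\{sv-\varphi(-s)\},\qquad v\ge0 .
\]
This function is convex and $I(v)=v^2/(2\sigma^2)+O(v^3)$ as $v\downarrow0$. Hence $I(v)/v$ is positive and non-decreasing, and $tI(x/t)\downarrow0$ as $t\uparrow\infty$. Chernoff's bound gives
\begin{equation}\label{chernoff}
\PP_x(T>t)\le\PP(x+X(t)>0)\le e^{\zeta t+\theta x-tI(x/t)}.
\end{equation}

\head{Master formulas}
Let $J_t$ be the law of $(-\inf_{s\le t}Y(s),\,Y(t)-\inf_{s\le t}Y(s))$. For a measure $m$ on $[0,\infty)^2$ define
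\[
(\mathcal T_xm)(f):=\int \mathbf 1_{\{u<x\}}e^{-\theta(x-u+y)}f(x-u+y)\,m(du,dy).
\]
By quasi-left-continuity, $\{T>t\}=\{x+\inf_{s\le t}X(s)>0\}$ $\PP_x$-a.s. The exponential change of measure therefore gives
\begin{equation}\label{master}
\PP_x(Q(t)\in\cdot\,,T>t)=e^{\zeta t+\theta x}\,\mathcal T_xJ_t .
\end{equation}
Let $\omega_q$ be the law of the supremum of $Y$ up to an independent exponential time of rate $q>0$. The Wiener--Hopf factorisation \cite[Section 45]{Sa}, valid for every L\'evy process, states that
\begin{equation}\label{WH}
\tilde J(q):=\int_0^\infty e^{-qt}J_t\,dt=\frac{\hat\omega_q\otimes\omega_q}{q},\qquad
\tilde\omega_q(\beta)=\exp\Big\{-\int_0^\infty\frac{e^{-qt}}t\,\EE\big[1-e^{-\beta Y(t)^+}\big]dt\Big\}.
\end{equation}

\head{Quasi-stationary distribution}
For small $q>0$ let
\begin{equation}\label{V}
V_q(y):=c_q\int_{[0,y)}e^{-z(-\sqrt q)(y-u)}\,\omega_q(du),\qquad y>0 .
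\end{equation}
The next lemma, which applies to $\hat V_q$ as well, is proved in Section \ref{step}.

\begin{lemma}\label{lemV}
The constants $c_q>0$ can be chosen so that $q\mapsto V_q(y)$ extends analytically to a disc around $0$ that does not depend on $y$, with $|V_q(y)|\le C(1+y)e^{C\sqrt{|q|}\,y}$. The function $V_0$ is strictly positive and non-decreasing, $V_0(y)=\kappa y+O(1)$ for some $\kappa>0$, and
\[
\gamma(y):=\partial_q\log V_q(y)\big|_{q=0}\sim\frac{y^2}{3\sigma^2}\qquad(y\to\infty).
\]
\end{lemma}

For small $|q|$ write $e^{-\theta y}V_q(y)\,dy=\mathfrak n(q)\chi_q(dy)$, where $\chi_q$ has total mass one. Both factors are analytic in $q$. Define
\begin{equation}\label{eta}
\mu:=\chi_0,\qquad \eta(dy):=-\partial_q\chi_q(dy)\big|_{q=0}=\big(\mu(\gamma)-\gamma(y)\big)\mu(dy),\qquad h:=\hat V_0/\hat\kappa .
\end{equation}
Then $h(x)=x+O(1)$, and $\eta\ne0$ because $\gamma(y)\to\infty$. The choice of $c_q$ affects $\gamma$ only through an additive constant. Theorem \ref{main} shows that $\mu$ is the Yaglom limit. If $q>0$ is small and $\lambda=\theta+z(-\sqrt q)$ is the smaller root of $\psi(\lambda)=\zeta+q$, then \eqref{WH} and \eqref{V} give
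\[
\tilde\chi_q(\beta)=\frac\lambda{\lambda+\beta}\exp\Big\{-\int_0^\infty\frac{e^{-\psi(\lambda)t}}t\,\EE\big[1-e^{-\beta X(t)^+}\big]dt\Big\}.
\]
This expresses $\mu$ and $\eta$ through the marginals of $X$.

\head{Regular variation}
A function $U$ is regularly varying with index $\rho$ if $U(sr)/U(r)\to s^\rho$ as $r\to\infty$, for all $s>0$. We use Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT}: if $U$ is non-decreasing and right-continuous, $U(0)=0$, and $t\mapsto\int e^{-u/t}dU(u)$ is finite and regularly varying with index $\rho\ge0$, then $U$ is regularly varying with index $\rho$.

\section{Main results}\label{results}
With $K:=\sigma\sqrt{2\pi}/(\mathfrak n(0)\hat\kappa)$, define
\[
N_t(x):=Kt^{3/2}e^{-\zeta t-\theta x}\,\PP_x(Q(t)\in\cdot\,,T>t),\qquad h_t(x):=\|N_t(x)\|.
\]
The theorems are deduced from the following estimates.

\begin{proposition}\label{key}
Assume {\rm(A1)} and {\rm(A2)}.
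\begin{enumerate}[label={\rm(\roman*)}]
\item There is $v_0>0$ such that, uniformly in $t\ge1$ and $0<x\le v_0t$, with $v=x/t$ and $\varepsilon=v+t^{-1/5}$,
\begin{align}
e^{tI(v)}h_t(x)&=h(x)+O\big((1+x)\varepsilon\big),\label{k1}\\
e^{tI(v)}\big(N_t(x)-h_t(x)\mu\big)&=h(x)\Big(\frac3{2t}-\frac{v^2}{2\sigma^2}\Big)\eta+O\big((1+x)\varepsilon\,(v^2+t^{-1})\big).\label{k2}
\end{align}
\item There are signed kernels $G_k$ with $\|G_k(x)\|\le C_k(1+x)^{2k+1}$ such that, for $n\ge0$, $t\ge1$ and $x>0$,
\begin{equation}\label{k3}
\Big\|N_t(x)-\sum_{k=0}^n\frac{G_k(x)}{t^k}\Big\|\le C_n\frac{(1+x)^{2n+1}}{t^n}\min\Big\{1,\frac{(1+x)^2}t\Big\}.
\end{equation}
Here $G_0(x)=h(x)\mu$ and $G_1(x,dy)=-\frac32h(x)\big(\hat\gamma(x)+\gamma(y)+{\rm const}\big)\mu(dy)$.
\end{enumerate}
\end{proposition}

We take $v_0$ so small that also $v^2/(4\sigma^2)\le I(v)\le v^2/\sigma^2$ on $[0,v_0]$. For $M$ as in \eqref{M} with $\log M(r)=o(r)$, put
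\[
R(t):=\frac{\int x^2e^{-tI(x/t)}\,dM(x)}{\sigma^2t\int e^{-tI(x/t)}\,dM(x)} .
\]

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\nu$ be any law on $(0,\infty)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\mu_t\to\mu$ weakly if and only if $\log M(r)=o(r)$. In that case $R(t)=o(t)$ and, in total variation,
\begin{equation}\label{second}
\mu_t-\mu=\frac{3-R(t)}{2t}\,\eta+o\Big(\frac{1+R(t)}t\Big).
\end{equation}
\item $\|\mu_t-\mu\|=O(1/t)$ if and only if $M(2r)=O(M(r))$ as $r\to\infty$.
\item $t(\mu_t-\mu)$ converges in total variation if and only if $M$ is regularly varying with some index $\rho\in[0,\infty)$. The limit is then $\frac{3-\rho}2\,\eta$. In particular, $\|\mu_t-\mu\|=o(1/t)$ if and only if $M$ is regularly varying with index $3$.
\end{enumerate}
The conditions in {\rm(ii)} and {\rm(iii)} remain necessary if one only asks that $t(\tilde\mu_t(\beta)-\tilde\mu(\beta))$ be bounded, respectively convergent, for each $\beta>0$.
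\end{theorem}

\begin{proof}
\emph{Sufficiency in (i).} Suppose that $\log M(r)=o(r)$ and write
\[
\av{f}:=\int f(x)e^{\theta x-tI(x/t)}\nu(dx),\qquad Z_t:=\int h_t(x)e^{\theta x}\nu(dx).
\]
Thus $R(t)=\av{x^3}/(\sigma^2t\av{x})$. For $x>vt$ we have $tI(x/t)\ge xI(v)/v$. Hence, for every fixed $v>0$,
\begin{equation}\label{tail}
\av{(1+x)^3\mathbf 1_{\{x>vt\}}}=O(e^{-ct}),\qquad c=c(v)>0 .
\end{equation}
The quantities $\av{x}$ and $\av{h}$ are positive and increase with $t$, and a bounded range of $x$ contributes a bounded amount. So $\av{1+x}$, $\av{x}$ and $\av{h}$ are comparable and bounded below for $t\ge1$. Together with \eqref{tail}, this gives $R(t)=o(t)$.

Fix $v\le v_0$. Integrate \eqref{k1} and \eqref{k2} against $e^{\theta x}\nu(dx)$ over $x\le vt$, and use \eqref{chernoff} and \eqref{tail} for $x>vt$. Letting $t\to\infty$ and then $v\downarrow0$, we get $Z_t\sim\av{h}$ and
\[
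Z_t(\mu_t-\mu)=\Big(\frac{3\av{h}}{2t}-\frac{\av{x^2h}}{2\sigma^2t^2}\Big)\eta+o\Big(\av{x}\frac{1+R(t)}t\Big).
\]
To obtain \eqref{second} it remains to show that
\begin{equation}\label{replace}
\frac{\av{x^2h}}{\sigma^2t\av{h}}=R(t)+o(1+R(t)).
\end{equation}
If $M(\infty)=\infty$, then $\av{x}$ and $\av{x^3}$ tend to infinity. Since $h(x)\sim x$, we get $\av{h}\sim\av{x}$ and $\av{x^2h}\sim\av{x^3}$, which proves \eqref{replace}. If $M(\infty)<\infty$, note that $(x^2/t)e^{-tI(x/t)}$ is uniformly bounded on $x\le v_0t$ and tends to zero pointwise. By dominated convergence and \eqref{tail}, both $R(t)$ and the left side of \eqref{replace} tend to zero.

\emph{Necessity in (i).} Suppose that $\mu_t\to\mu$ weakly. The function $y\mapsto\PP_y(T>1)$ is monotone and $\mu$ has no atoms, so
\[
\frac{\PP_\nu(T>t+1)}{\PP_\nu(T>t)}=\int\PP_y(T>1)\,\mu_t(dy)\longrightarrow\PP_\mu(T>1).
\]
This applies in particular to $\nu=\delta_1$, for which \eqref{k1} identifies the limit as $e^\zeta$. Hence $\PP_\nu(T>t)=e^{\zeta t+o(t)}$. For small fixed $v>0$, monotonicity and \eqref{k1} give
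\[
\PP_\nu(T>t)\ge\nu[vt,\infty)\,\PP_{vt}(T>t)=\nu[vt,\infty)\,e^{\zeta t+\theta vt-tI(v)+o(t)}.
\]
Therefore $\limsup_{x\to\infty}x^{-1}\log\nu[x,\infty)\le-\theta+I(v)/v$. Letting $v\downarrow0$ yields $\log M(r)=o(r)$.

\emph{Sufficiency in (ii) and (iii).} Let $M(2r)=O(M(r))$. Then there is $p$ such that $M(sr)\le Cs^pM(r)$ for $s\ge1$ and large $r$. In particular (i) applies. The functions $M_t(s):=M(s\sqrt t)/M(\sqrt t)$ satisfy $M_t(1)=1$ and $M_t(s)\le Cs^p$ for $s\ge1$. Moreover, $tI(s/\sqrt t)$ tends to $s^2/(2\sigma^2)$ locally uniformly, and it is at least $s^2/(4\sigma^2)$ for $s\le v_0\sqrt t$. Using \eqref{tail} for larger $s$, we obtain
\begin{equation}\label{gauss}
R(t)=\frac{\int s^2e^{-s^2/(2\sigma^2)}\,dM_t(s)}{\sigma^2\int e^{-s^2/(2\sigma^2)}\,dM_t(s)}+o(1)=O(1).
\end{equation}
So \eqref{second} gives $\|\mu_t-\mu\|=O(1/t)$. If $M$ is regularly varying with index $\rho$, then $dM_t$ converges vaguely on $[0,\infty)$ to $\rho s^{\rho-1}ds$, or to $\delta_0$ when $\rho=0$. Then \eqref{gauss} gives $R(t)\to\rho$.

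\emph{Necessity in (ii) and (iii).} Suppose that $t(\tilde\mu_t(\beta)-\tilde\mu(\beta))$ is bounded for each $\beta>0$. Then $\mu_t\to\mu$ weakly, so \eqref{second} holds. Choosing $\beta$ with $\tilde\eta(\beta)\ne0$ shows that $R(t)=O(1)$. By Markov's inequality there is $A>0$ such that, for large $t$, at least half of the mass of $e^{-tI(x/t)}dM(x)$ lies in $(0,A\sqrt t]$. Hence
\[
2M(A\sqrt t)\ge\int e^{-tI(x/t)}dM(x)\ge e^{-4A^2/\sigma^2}M(2A\sqrt t),
\]
that is, $M(2r)=O(M(r))$.

If $t(\tilde\mu_t(\beta)-\tilde\mu(\beta))$ also converges, then $R(t)$ has a limit $\rho\in[0,\infty)$. Put $L(t):=\int e^{-x^2/(2\sigma^2t)}dM(x)$. The fraction in \eqref{gauss} equals $2tL'(t)/L(t)$, so $L$ is regularly varying with index $\rho/2$. Karamata's theorem, applied to $U(u)=M(\sigma\sqrt{2u})$, shows that $M$ is regularly varying with index $\rho$.
\end{proof}

We turn to the joint law. When $M(\infty)<\infty$, let $\nu^*$ be the probability measure proportional to $h(x)e^{\theta x}\nu(dx)$.

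\begin{theorem}\label{joint}
Assume {\rm(A1)} and {\rm(A2)}, and let $\nu$ be any law on $(0,\infty)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $M(\infty)=\infty$, then $\Lambda_t$ does not converge weakly to a probability measure.
\item If $M(\infty)<\infty$ and $\int x^3e^{\theta x}\nu(dx)=\infty$, then
\[
\|\Lambda_t-\nu^*\otimes\mu\|\sim2\int\big(1-e^{-x^2/(2\sigma^2t)}\big)\nu^*(dx).
\]
This quantity tends to zero, and its product with $t$ tends to infinity.
\item If $\int x^{2n+1}e^{\theta x}\nu(dx)<\infty$ for an integer $n\ge1$, then there are finite signed measures $\xi_k$ such that, in total variation,
\[
\Lambda_t=\nu^*\otimes\mu+\sum_{k=1}^n\xi_kt^{-k}+o(t^{-n}).
\]
The measure $\xi_1$ is non-zero and equals
\[
\xi_1(dx,dy)=\tfrac32\big(\nu^*(\hat\gamma)-\hat\gamma(x)+\mu(\gamma)-\gamma(y)\big)\,\nu^*(dx)\,\mu(dy).
\]
\end{enumerate}
For the stationary queue, {\rm(iii)} holds for every $n$.
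\end{theorem}

\begin{proof}
We have $\Lambda_t(dx,dy)=Z_t^{-1}e^{\theta x}\nu(dx)N_t(x,dy)$.

(i) If $\Lambda_t$ converges, there is $r$ with $\PP_\nu(T>t)\le2\PP_\nu(Q(0)\le r,T>t)\le2\PP_r(T>t)$ for large $t$. Then $Z_t$ is bounded. Since $h_t\to h$, Fatou's lemma gives $M(\infty)<\infty$.

(ii) Put $g_t(x):=1-e^{-x^2/(2\sigma^2t)}$, $a_t:=\nu^*(g_t)$ and $f_t:=1-h_t/h$. Then $a_t\to0$, and $ta_t\to\infty$ by Fatou's lemma. We claim that $f_t(x)/g_t(x)\to1$ whenever $x\to\infty$ and $t\to\infty$. It suffices to consider sequences along which $x^2/t$ has a limit in $[0,\infty]$. If the limit is $0$, then \eqref{k3} with $n=1$ and Lemma \ref{lemV} give
\[
f_t(x)=\frac{3\hat\gamma(x)+O(1)}{2t}+O\Big(\frac{x^4}{t^2}\Big)\sim\frac{x^2}{2\sigma^2t}\sim g_t(x).
\]
If it is positive and finite, the claim follows from \eqref{k1}. If it is infinite, then $h_t(x)/h(x)\to0$, by \eqref{k1} for $x\le v_0t$ and by \eqref{chernoff} otherwise.

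On bounded intervals, $h|f_t|$ and $g_t$ are $O(1/t)=o(a_t)$ by \eqref{k3}. With the claim, this gives $\nu^*(|f_t-g_t|)=o(a_t)$. The first marginal of $\Lambda_t$ is $\nu_t:=(1-f_t)\nu^*/(1-\nu^*(f_t))$. Therefore
\[
\|\nu_t-\nu^*\|=\nu^*(|g_t-a_t|)+o(a_t)=2\nu^*\big((a_t-g_t)^+\big)+o(a_t)\sim2a_t,
\]
because $g_t(x)/a_t\to0$ for each $x$. Finally, \eqref{k2}, \eqref{chernoff} and \eqref{tail} give $\|\Lambda_t-\nu_t\otimes\mu\|=O((1+R(t))/t)$. This is $o(a_t)$, since $R(t)\to0$ when $M(\infty)<\infty$.

(iii) Integrate \eqref{k3} against $e^{\theta x}\nu(dx)$. The error is $o(t^{-n})$ by dominated convergence. Dividing by the resulting expansion of $Z_t$ gives the expansion of $\Lambda_t$ and the formula for $\xi_1$. The second marginal of $\xi_1$ is $\frac32\eta\ne0$.

The stationary law $\pi$ is the law of $\sup_{t\ge0}X(t)$. By (A1) there is $\lambda>\theta$ with $\psi(\lambda)<0$. Then $e^{\lambda X(t)}$ is a supermartingale, so $\pi(x,\infty)\le e^{-\lambda x}$ and all the moments in (iii) are finite.
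\end{proof}

\begin{remark}
For $\nu=\mu$, Lemma \ref{lemV} gives $M(r)\sim{\rm const}\cdot r^3$. The exceptional index $3$ in Theorem \ref{main} is thus the index of the Yaglom limit itself.
\end{remark}

\section{Proof of Proposition \ref{key}}\label{step}
Let $\mathcal M_a$ be the space of complex measures on $[0,\infty)$ with norm $\|m\|_a:=\int e^{ay}|m|(dy)$. Let $\mathcal B$ be the space of complex measures on $[0,\infty)^2$ with norm $\int e^{-\theta(u+y)}|m|(du,dy)$. Both are commutative Banach algebras under convolution, and $\exp$ of a measure is taken in this sense. Integrals of kernels are defined setwise. We write $\ee_z(dy):=e^{-zy}dy$.

\head{The free process}
Choose $b>0$ so small that, on $|z|\le2b$, the function $\varphi$ is analytic, is the square of a univalent function, and satisfies $|\varphi(z)-\sigma^2z^2/2|\le\sigma^2|z|^2/20$. For $0<a\le b/20$, let $\Gamma'$ be the segment from $2a-\ii b$ to $2a+\ii b$. Let $\Gamma$ be the path with the same endpoints that consists of two segments meeting at $0$. Then $\varphi(\Gamma)$ and $\varphi(-\Gamma)$ lie in the cone
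\[
\Sigma:=\{q:|\Im q|\le-\Re q\}.
\]
Let $p_t$ be the law of $Y(t)$ restricted to $(0,\infty)$, plus $\frac12\PP(Y(t)=0)\delta_0$. Thus $\|p_t\|+\|\hat p_t\|=1$.

\begin{lemma}\label{free}
If $a$ is small enough, then for $t\ge0$
\[
p_t=\frac1{2\pi\ii}\int_\Gamma e^{t\varphi(z)}\ee_z\,dz+r_t,\qquad\|r_t\|_a\le Ce^{-ct}.
\]
The same holds for $\hat p_t$, with $\varphi(-z)$ in place of $\varphi(z)$.
\end{lemma}

\begin{proof}
Let $\mathsf P_t$ be the law of $Y(t)$, and write $m^\sharp(z):=\int e^{zy}m(dy)$. The convolution square of a bounded integrable function is continuous. So (A2) gives $\tau>0$ and a splitting $\mathsf P_\tau=\mathsf A+\mathsf B$ into non-negative measures, where $\mathsf B\ne0$ has a smooth density with compact support. We have $\mathsf A^\sharp(0)<1$ and $\sup_{|u|\ge b}|\mathsf P_\tau^\sharp(\ii u)|<1$. Also $|\mathsf P_\tau^\sharp(s+\ii u)-\mathsf P_\tau^\sharp(\ii u)|\le\EE|e^{sY(\tau)}-1|$. Hence, for small $a$ and $|\Re z|\le2a$,
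\[
|\mathsf A^\sharp(z)|\le e^{-c},\qquad\text{and}\qquad|\mathsf P_\tau^\sharp(z)|\le e^{-c}\ \text{ if }|\Im z|\ge b .
\]
For $t=n\tau+s$ with $0\le s<\tau$, write
\[
\mathsf P_t=\mathsf A^{*n}*\mathsf P_s+\mathsf K_t,\qquad \mathsf K_t:=\mathsf P_s*\mathsf B*\sum_{j=0}^{n-1}\mathsf P_\tau^{*j}*\mathsf A^{*(n-1-j)}.
\]
The first term contributes $O(e^{-ct})$ in $\mathcal M_a$. The second has density $(2\pi\ii)^{-1}\int_{\Re z=2a}\mathsf K_t^\sharp(z)e^{-zy}dz$. On this line, $\mathsf K_t^\sharp(z)=O(e^{-ct}|z|^{-2})$ off $\Gamma'$, and $\mathsf K_t^\sharp(z)=e^{t\varphi(z)}+O(e^{-ct})$ on $\Gamma'$. The density is therefore
\[
\frac1{2\pi\ii}\int_{\Gamma'}e^{t\varphi(z)-zy}dz+O(e^{-ct-2ay}).
\]
By Cauchy's theorem, $\Gamma'$ may be replaced by $\Gamma$.
\end{proof}

\head{The Wiener--Hopf factors}
We next describe their singularity at $q=0$.

\begin{proof}[Proof of Lemma \ref{lemV}]
Take the Laplace transform in $t$ in Lemma \ref{free} and move $\Gamma$ back to $\Gamma'$. For small $q>0$ exactly one pole is crossed, at $z(\sqrt q)$. Thus
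\begin{equation}\label{res}
\tilde p(q):=\int_0^\infty e^{-qt}p_t\,dt=\frac{\ee_{z(\sqrt q)}}{\varphi'(z(\sqrt q))}+D(q),\qquad D(q):=\frac1{2\pi\ii}\int_{\Gamma'}\frac{\ee_z\,dz}{q-\varphi(z)}+\tilde r(q).
\end{equation}
Since $\varphi$ has no zero on $\Gamma'$, the function $D$ is analytic near $0$ with values in $\mathcal M_a$. Fix $q_0>0$ such that, for both $Y$ and $\hat Y$, $D$ is analytic in $|q|<2q_0$ and \eqref{res} holds for $0<q\le q_0$. Put $z_0:=z(\sqrt{q_0})$ and fix $0<a'<\min\{a,z_0,\hat z_0\}$.

For $0<w\le\sqrt{q_0}$ define
\[
U(w):=q_0^{-1/2}\,\omega_{q_0}*\exp\int_{w^2}^{q_0}\tilde p(s)\,ds .
\]
By \eqref{WH}, $U(\sqrt q)=c_q\omega_q$ for some $c_q>0$. This is our choice of $c_q$. Since $\|\tilde p(s)\|+\|\tilde{\hat p}(s)\|=1/s$, we have $c_q\hat c_q=1/q$. Hence
\begin{equation}\label{JU}
\tilde J(w^2)=\hat U(w)\otimes U(w)=:\mathcal J(w).
\end{equation}
The integral over $[w^2,q_0]$ of the first term in \eqref{res} is $\int_{z(w)}^{z_0}\ee_z\,dz$, whose Laplace transform is $\log\frac{\beta+z_0}{\beta+z(w)}$. Therefore
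\begin{equation}\label{UH}
U(w)=H(w^2)*\big(\delta_0+(z_0-z(w))\ee_{z(w)}\big),\qquad H(q):=q_0^{-1/2}\,\omega_{q_0}*\exp\int_q^{q_0}D(s)\,ds .
\end{equation}
The martingale $e^{z_0Y(t)-q_0t}$ gives $\omega_{q_0}(y,\infty)\le e^{-z_0y}$. So $H$ is analytic in $|q|<2q_0$ with values in $\mathcal M_{a'}$. As $D(s)$ is real for real $s$, we have $H(0)[0,\infty)>0$. Formula \eqref{UH} extends $U$ and $\mathcal J$ analytically to small complex $w$, with values in $\mathcal M_{-\theta}$ and $\mathcal B$ respectively.

Inserting \eqref{UH} into \eqref{V} gives
\begin{equation}\label{Vg}
V_q(y)=\int_{[0,y)}\Psi_q(y-u)\,H(q,du),
\end{equation}
where, with $q=w^2$ and $z(\pm w)=m\pm s$,
\[
\Psi_q(y)=\frac{(z_0-z(-w))e^{-z(-w)y}-(z_0-z(w))e^{-z(w)y}}{d(w)}=e^{-my}\Big((z_0-m)\frac{\sinh sy}s+\cosh sy\Big).
\]
Here $m=O(q)$ and $s^2=2q/\sigma^2+O(q^2)$ are analytic in $q$. So $\Psi_q(y)$ is analytic in $q$, and for real $y$
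\[
|\Psi_q(y)|\le C(1+|y|)e^{C\sqrt{|q|}\,|y|},\qquad\Psi_0(y)=z_0y+1,\qquad\partial_q\Psi_q(y)\big|_{q=0}=\frac{z_0y^3}{3\sigma^2}+O(1+y^2).
\]
By \eqref{Vg}, this proves the analyticity, the bound and both asymptotic relations, with $\kappa=z_0H(0)[0,\infty)$. Finally $V_0(y)=U(0)[0,y)$, and $U(0)=\lim_{w\downarrow0}U(w)\ge q_0^{-1/2}\omega_{q_0}$. By right-continuity of the paths, $\omega_{q_0}[0,y)>0$ for all $y>0$.
\end{proof}

We record one more consequence of \eqref{Vg}. For small $|q|$ and $u\ge y$ we have $|\Psi_q(y-u)|\le Ce^{a'(u-y)}$. Extending the integral to $[0,\infty)$ therefore changes it by $O(e^{-a'y})$. For the dual process this reads, uniformly in small $|w|$ and $x>0$,
\begin{equation}\label{waves}
d(w)\hat V_{w^2}(x)=A(w)e^{z(w)x}-A(-w)e^{z(-w)x}+O(|w|e^{-a'x}).
\end{equation}
Here $A(w):=(\hat z_0+z(w))\int e^{-z(w)u}\hat H(w^2,du)$ is analytic near $0$, and $A(0)=\hat\kappa$.

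\head{Inversion in time}
The following lemma is the eigenfunction expansion mentioned in the introduction.

\begin{lemma}\label{spectral}
For every sufficiently small $\delta>0$, uniformly in $t\ge0$ and $x>0$,
\[
e^{-\zeta t-\theta x}\,\PP_x(Q(t)\in\cdot\,,T>t)=\frac1{2\pi\ii}\int_0^\delta e^{-rt}d(\ii\sqrt r)\,\hat V_{-r}(x)\,\mathfrak n(-r)\chi_{-r}\,dr+O(e^{\theta x-\delta t}).
\]
\end{lemma}

\begin{proof}
We first work in $\mathcal B$. Comparing Laplace transforms in \eqref{WH} gives, for $q>0$,
\[
\tilde J(q)=\tilde J(q+1)*\exp\int_q^{q+1}\big(\tilde{\hat p}(s)\otimes\delta_0+\delta_0\otimes\tilde p(s)\big)ds .
\]
By Lemma \ref{free}, the exponent equals $B_0(q)+B_1(q)$. Here $B_0$ is the Laplace transform of the kernel $t^{-1}(1-e^{-t})(\hat r_t\otimes\delta_0+\delta_0\otimes r_t)$, which has norm at most $Ce^{-ct}$, and
\[
B_1(q):=\frac1{2\pi\ii}\int_0^1\!\!\int_\Gamma\Big(\frac{\ee_z\otimes\delta_0}{q+s-\varphi(-z)}+\frac{\delta_0\otimes\ee_z}{q+s-\varphi(z)}\Big)dz\,ds .
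\]

Fix $0<c_1<\min\{c,1\}$. The term $\tilde J(q+1)*B_0(q)^{*n}/n!$ is the transform of a kernel of norm at most $e^{-c_1t}(C/(c-c_1))^n/n!$. Summing over $n$, we see that $\tilde J(q+1)*\exp B_0(q)$ is the transform $\tilde E(q)$ of a kernel $E_t=O(e^{-c_1t})$.

The function $B_1$ is analytic outside a triangle $\Sigma_0=\Sigma\cap\{\Re q\ge-C\}$ and vanishes at infinity. So does $F(q):=\exp B_1(q)-\delta_{(0,0)}$. Hence $F$ is the Laplace transform of $(2\pi\ii)^{-1}\oint_{\mathcal C}e^{qt}F(q)\,dq$, where $\mathcal C$ encircles $\Sigma_0$ counterclockwise. Apply the uniqueness theorem for Laplace transforms to a countable dense family of compactly supported continuous test functions. For almost every $t$ we obtain
\[
J_t=E_t+\frac1{2\pi\ii}\oint_{\mathcal C}\Big(\int_0^te^{q(t-s)}E_s\,ds\Big)*F(q)\,dq .
\]

Take a small $\delta<c_1$. Let $\mathcal C_1$ be the polygonal path with successive vertices $-\delta-2\ii\delta$, $\delta-2\ii\delta$, $\delta+2\ii\delta$, $-\delta+2\ii\delta$. Complete it to a contour $\mathcal C$ by a path in $\Re q\le-\delta$. That path contributes $O(e^{-\delta t})$. On $\mathcal C_1$ the inner integral equals $e^{qt}\tilde E(q)+O(e^{-c_1t})$. Moreover, $\int_{\mathcal C_1}e^{qt}\tilde E(q)\,dq=O(e^{-\delta t})$, because $\tilde E$ is analytic in $\Re q>-c_1$. Thus
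\[
J_t=\frac1{2\pi\ii}\int_{\mathcal C_1}e^{qt}\,\tilde E(q)*\exp B_1(q)\,dq+O(e^{-\delta t}).
\]
By \eqref{JU} and analytic continuation, $\tilde E(q)*\exp B_1(q)=\mathcal J(\sqrt q)$ on the connected set $\{|q|<3\delta\}\setminus\Sigma$. Now collapse $\mathcal C_1$ onto the two sides of $[-\delta,0]$. The vertical pieces on $\Re q=-\delta$ contribute $O(e^{-\delta t})$, so
\begin{equation}\label{hankel}
J_t=\frac1{2\pi\ii}\int_0^\delta e^{-rt}\big(\mathcal J(-\ii\sqrt r)-\mathcal J(\ii\sqrt r)\big)dr+O(e^{-\delta t}).
\end{equation}
This extends to every $t$, because $J_t$ is weakly right-continuous and the norm is lower semicontinuous under vague convergence.

The map $\mathcal T_x$ sends $\mathcal B$ to finite measures and has norm at most $e^{\theta x}$. In view of \eqref{master} and \eqref{hankel}, it remains to prove that
\begin{equation}\label{jump}
\mathcal T_x\big(\mathcal J(-w)-\mathcal J(w)\big)(dy)=d(w)\hat V_{w^2}(x)\,e^{-\theta y}V_{w^2}(y)\,dy .
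\end{equation}
Integrate both sides against $e^{-(\beta-\theta)y}e^{-\alpha x}dx$, with $\alpha,\beta>\theta$. On the left, $\mathcal T_xm$ becomes $\tilde m(\alpha,\beta)/(\alpha+\beta)$. By \eqref{V} and analytic continuation in $w$, the transform of $U(\pm w)$ at $\beta$ is $\beta+z(\mp w)$ times that of $V_{w^2}$. Likewise, the transform of $\hat U(\pm w)$ at $\alpha$ is $\alpha-z(\pm w)$ times that of $\hat V_{w^2}$. The two sides thus have the same transform, since
\[
(\alpha-z(-w))(\beta+z(w))-(\alpha-z(w))(\beta+z(-w))=(\alpha+\beta)\,d(w).
\]
After integration in $y$, both sides are left-continuous in $x$. So \eqref{jump} holds for all $x>0$.
\end{proof}

\head{Small initial workloads}
Fix a small $\delta$ and put $W_q(x):=\mathfrak n(q)\hat V_q(x)/(\mathfrak n(0)\hat\kappa)$, so that $W_0=h$. Write $d(w)=(2\sqrt2/\sigma)\,w\,\Delta(w^2)$, where $\Delta$ is analytic and $\Delta(0)=1$. For a scalar or measure-valued function $f$ that is analytic on $|q|\le4\delta$, define
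\begin{align*}
\mathcal I_t(x;f)&:=\frac{\sigma\sqrt{2\pi}\,t^{3/2}}{2\pi\ii}\int_0^\delta e^{-rt}d(\ii\sqrt r)\,W_{-r}(x)f(-r)\,dr\\
&\phantom{:}=\frac{2t^{3/2}}{\sqrt\pi}\int_0^\delta e^{-rt}\sqrt r\,\Delta(-r)W_{-r}(x)f(-r)\,dr .
\end{align*}
Lemma \ref{spectral} says that
\begin{equation}\label{NI}
N_t(x)=\mathcal I_t(x;\chi)+O(t^{3/2}e^{\theta x-\delta t}).
\end{equation}

Use Lemma \ref{lemV} and Cauchy's estimates on discs of radius $c(1+x)^{-2}$. They show that the $k$th derivative of $\Delta(q)W_q(x)\chi_q$ at $q=-r\in[-\delta,0]$ has norm at most $C_k(1+x)^{2k+1}e^{Cx\sqrt r}$. For $x\le\sqrt t$ the last factor is at most $Ce^{rt/2}$. Taylor's formula at $q=0$ then gives \eqref{k3} for $x\le\sqrt t$, with
\[
G_k(x)=\frac{(-1)^k}{k!}\cdot\frac32\cdot\frac52\cdots\frac{2k+1}2\;\partial_q^k\big(\Delta(q)W_q(x)\chi_q\big)\Big|_{q=0}.
\]
The bounds on $G_k$ and the formulas for $G_0$ and $G_1$ follow. In particular, in this range,
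\[
h_t(x)=h(x)+O\Big(\frac{(1+x)^3}t\Big),\qquad N_t(x)-h_t(x)\mu=\frac{3h(x)}{2t}\,\eta+O\Big(\frac{(1+x)^5}{t^2}\Big).
\]
If $x\le t^{1/5}$, then $tv^2$, $tI(v)$ and $(1+x)^4/t$ are all $O(t^{-1/5})$. This proves \eqref{k1} and \eqref{k2} for such $x$.

\head{Large initial workloads}
Let $t^{1/5}\le x\le v_0t$, where $v_0$ is small compared with $\delta$ and $a'$. Put $\ell:=v+t^{-1/2}$ and $S(w):=w^2+vz(w)$. Consider $f(q)=q^kf_1(q)$, with $f_1$ analytic and $k\in\{0,1,2\}$. Insert \eqref{waves} into $\mathcal I_t$ and substitute $w=\pm\ii\sqrt r$ in the two main terms. This gives
\begin{equation}\label{saddle}
\mathcal I_t(x;f)=-\frac{\sigma\sqrt{2\pi}\,t^{3/2}}{\pi\ii}\int_{-\ii\sqrt\delta}^{\ii\sqrt\delta}w^{2k+1}B(w)e^{tS(w)}dw+O(t^{-k}e^{-a'x}),
\end{equation}
where $B(w):=\mathfrak n(w^2)A(w)f_1(w^2)/(\mathfrak n(0)\hat\kappa)=f_1(0)+O(|w|)$.

The function $S$ has a real critical point $w_*=-v/(\sqrt2\sigma)+O(v^2)$. There $\varphi'(z(w_*))=-v$, so $S(w_*)=-I(v)$. Move the path to $\Re w=w_*$. On the two horizontal connecting segments $\Re S\le-\delta/2$. Since $S''=2+O(v)$ uniformly, for $|s|\le\sqrt\delta$ we have
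\[
e^{t(S(w_*+\ii s)-S(w_*))}=e^{-ts^2}+O\big(v\,e^{-ts^2/2}\big).
\]
Consequently
\[
e^{tI(v)}\int_{w_*-\ii\sqrt\delta}^{w_*+\ii\sqrt\delta}w^{2k+1}B(w)e^{tS(w)}\,\frac{dw}{\ii}=f_1(0)\int_{\mathbb R}(w_*+\ii s)^{2k+1}e^{-ts^2}ds+O(\ell^{2k+2}t^{-1/2}).
\]
For $k=0,1,2$ the Gaussian integral equals $\sqrt{\pi/t}\,w_*$ times $1$, $w_*^2-3/(2t)$ and $O(\ell^4)$ respectively.

For small $v_0$ we have $tI(v)\le a'x$ and $I(v)+\theta v\le\delta/4$. So after multiplication by $e^{tI(v)}$, the error in \eqref{saddle} is $O(t^{-k})$, while the connecting segments and the error in \eqref{NI} are exponentially small in $t$. Hence
\begin{equation}\label{final}
e^{tI(v)}\mathcal I_t(x;f)=xP_kf_1(0)+O(t\ell^{2k+2}),\qquad P_0=1,\quad P_1=\frac{v^2}{2\sigma^2}-\frac3{2t},\quad P_2=O(\ell^4).
\end{equation}
In the present range $t\ell^2\le2(xv+1)\le2x\varepsilon$, $\ell^2=O(\varepsilon)$ and $h(x)=x+O(x\varepsilon)$. Taking $f=1$ in \eqref{final} proves \eqref{k1}. By \eqref{eta}, $\chi_q-\mu=-q\eta+q^2f_1(q)$ with $f_1$ analytic. Applying \eqref{final} to these two terms proves \eqref{k2}.

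It remains to prove \eqref{k3} for $x>\sqrt t$. By \eqref{k1} and \eqref{chernoff}, $h_t(x)\le C(1+x)$ for all $x>0$ and $t\ge1$. So for $x>\sqrt t$ each term on the left of \eqref{k3} is $O((1+x)^{2n+1}t^{-n})$. \qed

\section{Examples}\label{examples}

\begin{example}[Spectrally positive input]\label{sp}
Suppose that $X$ satisfies (A1) and (A2) and has no negative jumps, as in the $M/G/1$ queue with Erlang service times. Then $\hat\omega_q$ is exponential with rate $-z(-\sqrt q)$. By \eqref{V}, $\hat V_{w^2}(x)$ is proportional to $e^{z(w)x}-e^{z(-w)x}$. Since $z(w)=\sqrt2w/\sigma-\psi'''(\theta)w^2/(3\sigma^4)+O(w^3)$, we get
\[
h(x)=x,\qquad\hat\gamma(x)=\frac{x^2}{3\sigma^2}-\frac{\psi'''(\theta)\,x}{3\sigma^4}+{\rm const}.
\]
By \eqref{WH}, $\tilde V_q(\beta)$ is proportional to $1/(\varphi(-\beta)-q)$. Hence
\[
\tilde\chi_q(\beta)=\frac{-\zeta-q}{\psi(-\beta)-\zeta-q},\qquad\tilde\mu(\beta)=\frac{-\zeta}{\psi(-\beta)-\zeta},\qquad\tilde\eta(\beta)=\frac{\psi(-\beta)}{(\psi(-\beta)-\zeta)^2}.
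\]
\end{example}

\begin{example}[Linear Brownian motion]
Let $X$ be a standard Brownian motion with drift $-1$, so that $\theta=\sigma=1$. Let $\mathsf E_k$ be the Erlang law with $k$ phases of rate one. Example \ref{sp} gives $\mu=\mathsf E_2$ and $\eta=2(\mathsf E_2-\mathsf E_4)$. If $\nu=\mathsf E_k$, then $\rho=k+1$ and
\[
t(\mu_t-\mu)\longrightarrow(2-k)(\mathsf E_2-\mathsf E_4).
\]
None of these initial laws satisfies the moment condition of \cite{Oc}. For the stationary queue, $\nu^*=\mathsf E_2$ and
\[
\xi_1=6\,\mathsf E_2\otimes\mathsf E_2-3\,\mathsf E_4\otimes\mathsf E_2-3\,\mathsf E_2\otimes\mathsf E_4,
\]
which agrees with the reflection principle. This is $-3/2$ times the measure displayed in the arXiv version of \cite{PV}. The factor is the ratio $\Gamma(-1/2)/\Gamma(-3/2)$ of the gamma values in the Tauberian expansion, which is omitted there.
\end{example}

\begin{example}[Critical initial tails]
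Let $X$ be any input satisfying (A1) and (A2).

(a) Let $\nu$ have a density proportional to $x^pe^{-\theta x}$ on $[1,\infty)$, with $p\in\mathbb R$. Then $\rho=(p+2)^+$ and
\[
t(\mu_t-\mu)\longrightarrow\tfrac12\min\{3,1-p\}\,\eta .
\]
The speed is exactly $1/t$ for every $p\ne1$, and the correction changes sign at $p=1$. By contrast, $\Lambda_t$ converges only for $p<-2$. Its speed is $t^{-1}$ for $p<-4$, $t^{-1}\log t$ for $p=-4$, and $t^{1+p/2}$ for $-4<p<-2$.

(b) If $M(r)$ is proportional to $r(2+\sin\log r)$ for large $r$, then $\|\mu_t-\mu\|=O(1/t)$, but $t(\mu_t-\mu)$ has no limit.

(c) Let $\nu$ have a density proportional to $e^{-\theta x+x^\alpha}$, with $0<\alpha<1$. Put $x_t:=(\alpha\sigma^2t)^{1/(2-\alpha)}$. At $x=sx_t$ the exponent $x^\alpha-tI(x/t)$ equals $x_t^\alpha(s^\alpha-\alpha s^2/2+o(1))$, locally uniformly in $s$. It is at most $x_t^\alpha(s^\alpha-\alpha s^2/4)$ for $x\le v_0t$. With \eqref{tail}, this shows that the integrals in $R(t)$ concentrate at $s=1$. Thus $R(t)\sim x_t^2/(\sigma^2t)\to\infty$, and \eqref{second} gives
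\[
\|\mu_t-\mu\|\sim\frac{(\alpha\sigma^2)^{2/(2-\alpha)}\,\|\eta\|}{2\sigma^2}\;t^{-2(1-\alpha)/(2-\alpha)}.
\]
As $\alpha$ varies, every speed $t^{-a}$ with $0<a<1$ occurs.
\end{example}

\end{document}
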